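# Global Minimizers of Nonconvex Latent Low-Rank Representation with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the decomposition $D=DX+YD+Z$ of a data matrix, with concave penalties on $X$ and $Y$ and a loss on the noise $Z$. This nonconvex problem is usually given to ADMM-type methods, which only guarantee critical points. We ask when one singular value decomposition of $D$ solves it globally. For Schatten-$q$ penalties with $q\le 1$ and a Schatten-$p$ loss, we prove that this happens for every $D$ if and only if $p\ge q/2$. The proof rests on a fractional-power version of Rotfel'd's inequality. We also solve the problem for every convex spectral loss when the smaller of the two penalties is convex on a logarithmic scale. For Gaussian noise, such a penalty on $X$ may be paired with the nuclear norm or with any concave column penalty on $Y$. As an application, we describe all local minimizers of the test problem of the inertial ADMM of Hien, Phan and Gillis, in its singular-vector form.

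## 1 Introduction

Let $D\in\mathbb R^{m_1\times m_2}$ be a data matrix of rank $n\ge1$. This paper is about the global minimizers of

$$
\min_{X,Y,Z}\ r_1[X]+r_2[Y]+r_3[Z]\quad\text{such that}\quad D=DX+YD+Z, \tag{1}
$$

where $r[A]:=\sum_i r(\sigma_i(A))$ and $\sigma_1(A)\ge\sigma_2(A)\ge\dots$ are the singular values of $A$. The functions $r_1,r_2$ are concave and promote low rank, while $r_3$ measures the noise.

**Notation.** The thin singular value decomposition (SVD) of $D$ is $D=U\Sigma V^T$, with $\Sigma=\operatorname{diag}(d_1,\dots,d_n)$ and $d_1\ge\dots\ge d_n>0$. The columns of $U$ are $u_j$, and $e_j$ are the coordinate vectors. We write $\|A\|_p^p=\sum_i\sigma_i(A)^p$, and $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. We put $\operatorname{sym}A=(A+A^T)/2$. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ and positive part $A_+$. The semidefinite order is $\preceq$.

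### 1.1 Nonconvex latent low-rank representation

Latent low-rank representation was introduced by Liu and Yan [7], with nuclear norms on $X$ and $Y$. The matrix $X$ is used to cluster the columns of $D$, and $Y$ is used to extract features. Hien, Phan and Gillis [6] allow a general concave penalty on $X$, a general regularizer on $Y$ and a general loss. We treat three instances of their model.

1. Both penalties are multiples of one concave function, such as $t^q$ or $\log(1+at)$. The loss is either convex or a concave power $z^p$.
2. The penalty $r_1$ is concave, $Y$ keeps the nuclear norm, and the loss is Gaussian, that is, $r_3(z)=z^2/2$.
3. The loss is Gaussian and $r_2[Y]$ is replaced by $\sum_{j=1}^n r_2(\|Yu_j\|)$. We call this the *column version* of (1).

In [6] the constraint is written as $D=DP_1X+YP_2^TD+Z$, where $P_1$ and $P_2$ are orthonormal bases of the row and column spaces of $D$. Taking $P_1X$ and $YP_2^T$ as the variables gives (1). The experiments of [6] penalize the columns of $Y$, which gives the column version when $P_2=U$.

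### 1.2 Motivation and related works

The convergence theorems for the inertial ADMM (iADMM) of [6] produce critical points. They do not identify the best point that the method could return. There is an obvious candidate: make $X$, $Y$ and $Z$ diagonal in the singular bases of $D$, and solve $n$ scalar problems. *When is this candidate a global minimizer?*

If all three terms are convex, one can average over sign changes of the singular vectors, so the answer is always positive. Without the latent term $YD$, closed forms for norms and for the rank were obtained by Favaro, Vidal and Ravichandran [4] and by Yu and Schuurmans [10]. Nonconvex penalties, of which [8] lists many, are handled by generalized singular value thresholding [9] when the constraint is simply $D=X+Z$.

The closest results are those of Zhang, Lin and Zhang [11], who found all solutions of (1) when $Z=0$ and both penalties are the rank, or both are the nuclear norm. Zhang et al. [12] admit noise by using the cleaned matrix $D-Z$ as the dictionary, which leads back to the noiseless problem. In (1) the dictionary is the noisy matrix itself, so that reduction does not apply. Sign averaging also fails, because it can increase a concave penalty. We know of no earlier global solution of (1) with noise and with continuous nonconvex penalties.

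The constraint in (1) is a Sylvester equation, $(I-Y)D-DX=Z$. Singular value bounds for such equations are known when $Z$ has low rank and the coefficients have separated spectral sets [2]. Here the coefficients are unknowns and may be far from normal.

### 1.3 Contribution and Organization

Our main result is an exact threshold for Schatten penalties. In particular, for $p,q\in(0,1]$, the inequality

$$
\|X\|_q^q+\|Y\|_q^q+\|D-DX-YD\|_p^p\ \ge\ \sum_i\min\{1,\sigma_i(D)^p\} \tag{2}
$$

holds for all $D,X,Y$ **if and only if $p\ge q/2$**. A truncated SVD attains the right side. The threshold comes from the joint presence of the noise and the latent term.

We also solve (1) for convex losses and a class of penalties that includes $t^q$ and $\log(1+at)$. For the same class of $r_1$, we solve instances 2 and 3 above.

Section 2 contains these results. Section 3 applies them to the test problem of [6], and Section 4 states what remains open. Classical matrix inequalities are collected in Appendix A, and the proofs are in Appendix B.

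## 2 A closed-form solution

We call $r:[0,\infty)\to[0,\infty)$ a *penalty* if it is continuous, concave and nondecreasing, with $r(0)=0<r(1)$. The following assumption is in force from now on.

**Assumption 1.** The functions $r_1$ and $r_2$ are penalties. The loss $r_3$ is continuous and nondecreasing, with $r_3(0)=0$.

We put $r:=\min\{r_1,r_2\}$, which is again a penalty.

**Definition 1 (Weyl penalty).** A penalty $\rho$ is a *Weyl penalty* if $s\mapsto\rho(e^s)$ is convex on $\mathbb R$.

This is the condition in Weyl's majorant theorem. It holds for $t^q$ with $0<q\le1$ and for $\log(1+at)$ with $a>0$. It fails for every bounded penalty.

### 2.1 Description of the spectral point

For $d>0$, define

$$
\psi(d):=\min_{0\le t\le1}\ \big\{r(t)+r_3(d(1-t))\big\},\qquad \Psi(D):=\sum_{i=1}^n\psi(d_i).
$$

**Algorithm 1 (the spectral point).**

1. Compute $D=U\Sigma V^T$.
2. For each $i$, find a minimizer $t_i$ in the definition of $\psi(d_i)$.
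3. Put $(x_i,y_i)=(t_i,0)$ if $r_1(t_i)\le r_2(t_i)$, and $(x_i,y_i)=(0,t_i)$ otherwise.
4. Return $X=V\operatorname{diag}(x)V^T$, $Y=U\operatorname{diag}(y)U^T$ and $Z=D-DX-YD$.

The spectral point has objective value $\Psi(D)$, both in (1) and in the column version. No other point that is diagonal in these bases does better, because

$$
r_1(|x|)+r_2(|y|)+r_3(d\,|1-x-y|)\ge\psi(d)\qquad\text{for all }x,y\in\mathbb C. \tag{3}
$$

To check (3), take $t=\min\{1,|x|+|y|\}$ and use the subadditivity of $r$.

If $(X,Y,Z)$ is feasible for $D$, then $(V^TXV,U^TYU,U^TZV)$ is feasible for $\Sigma$, with no larger objective in either version. To prove that the spectral point is optimal, it is therefore enough to bound the objective below by $\Psi(D)$ on the $n\times n$ solutions of

$$
\Sigma=\Sigma X+Y\Sigma+Z. \tag{4}
$$

### 2.2 Optimality analysis

The first step merges $X$ and $Y$. The direct choice $X+\Sigma^{-1}Y\Sigma$ does not work, since a similarity can inflate singular values. Transposing $Y$ avoids this, at the price of keeping only a semidefinite inequality.

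**Proposition 1.** *Suppose (4) holds, and put $M=X+Y^T$ and $B=(\operatorname{sym}Z)_+$. Then*

$$
\Sigma\preceq\operatorname{sym}(\Sigma M)+B,\qquad r[M]\le r_1[X]+r_2[Y],\qquad \lambda_i(B)\le\sigma_i(Z)\ \text{ for all } i.
$$

The next proposition is the main matrix inequality of the paper. It raises $\Sigma$ and $B$ to a fractional power and leaves $M$ unchanged.

**Proposition 2.** *Let $B\succeq0$ and $\Sigma\preceq\operatorname{sym}(\Sigma M)+B$. For every $\alpha\in[\frac12,1]$ and every penalty $g$,*

$$
g[\Sigma^\alpha]\le g[\Sigma^\alpha M]+g[B^\alpha]. \tag{5}
$$

We can now state the results for convex and concave losses.

**Theorem 1 (Convex losses).** *If $r$ is a Weyl penalty and $r_3$ is convex, then the spectral point is a global minimizer of (1) for every $D$.*

**Theorem 2 (Concave losses).** *Let $r_3(z)=z^p$ with $0<p\le1$, so that $\Psi(D)=\sum_i\min\{r(1),d_i^p\}$.*

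*(i) If $r$ is a Weyl penalty and $r(t)\ge r(1)t^{2p}$ on $[0,1]$, then the spectral point is a global minimizer of (1) for every $D$. The second condition is automatic when $p\ge\frac12$.*

*(ii) If $r_1(t)+r_2(t)=o(t^{2p})$ as $t\downarrow0$, then for some $2\times2$ matrix $D$ there is a feasible point with objective smaller than $\Psi(D)$.*

**Corollary 1 (Exact thresholds).** *Let $r_1=\mu_1\rho$, $r_2=\mu_2\rho$ and $r_3(z)=z^p$, where $\mu_1,\mu_2,p>0$.*

*(i) For $\rho(t)=t^q$ with $0<q\le1$, the spectral point is a global minimizer for every $D$ if and only if $p\ge q/2$.*

*(ii) For $\rho(t)=\log(1+at)$ with $a>0$, the same holds if and only if $p\ge1/2$.*

*In these ranges of $p$, every global minimizer has $Y=0$ if $\mu_1<\mu_2$, and $X=0$ if $\mu_2<\mu_1$.*

Inequality (2) is the case $\mu_1=\mu_2=1$ of part (i).

**Remark 1.** There is no threshold without the latent term. If $Y=0$, the classical bounds for products and sums [3, Chapter III] give, for every $p>0$,

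$$
\|\Sigma(I-X)\|_p^p\ \ge\ \sum_i d_i^p\,\sigma_{n+1-i}(I-X)^p\ \ge\ \sum_i d_i^p\,(1-\sigma_i(X))_+^p .
$$

With both terms present, entries of size $\varepsilon$ in $X$ and $Y$ can together remove a singular value of size $\varepsilon^2$ from $Z$. This accounts for the factor 2.

Theorem 1 does not cover a pair such as $r_1(t)=\sqrt t$ and $r_2(t)=t$, whose minimum is not a Weyl penalty. In such cases the spectral point can have both $X\ne0$ and $Y\ne0$. For these we use a different inequality.

**Proposition 3.** *Let $r_1$ be a Weyl penalty and $r_2(t)=\mu t$ with $\mu>0$. Put*

$$
\chi(w)=\min_{0\le t\le1}\Big\{r(t)+\frac w2(1-t)^2\Big\}.
$$

*For all $X,Y\in\mathbb R^{n\times n}$ and $w_1,\dots,w_n\ge0$, the matrix $E=I-\Sigma X\Sigma^{-1}-Y$ satisfies*

$$
r_1[X]+\mu\|Y\|_*+\frac12\sum_jw_j\|Ee_j\|^2\ \ge\ \sum_j\chi(w_j). \tag{6}
$$

*This also holds for $\mu=\infty$, by which we mean that $Y=0$, the second term is absent, and $r=r_1$.*

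**Theorem 3 (Gaussian noise).** *Let $r_1$ be a Weyl penalty and $r_3(z)=z^2/2$. For every $D$, the spectral point is a global minimizer*

*(i) of (1), when $r_2(t)=\mu t$ with $\mu>0$;*

*(ii) of the column version, for every penalty $r_2$, bounded or not.*

**Remark 2.** The Weyl condition cannot be dropped from these theorems. If a penalty $\rho$ violates it, then $\rho(aK)+\rho(a/K)<2\rho(a)$ for some $a>0$ and $K>1$. Take $r_1(t)=\rho(at)$, any $r_2$ with $r_2(1)\ge r_1(1)$, and any unbounded loss. Let

$$
D=\operatorname{diag}(s^2,s),\quad X=I+(K-K^{-1})e_2e_1^T,\quad Y=-s^{-1}(K-K^{-1})e_2e_1^T,\quad Z=0 .
$$

This point is feasible, and $X$ has singular values $K$ and $1/K$. As $s\to\infty$, its objective tends to $r_1(K)+r_1(1/K)$ in both versions. Meanwhile $\Psi(D)$ tends to the larger value $2r_1(1)$.

## 3 Application to the test problem of iADMM

Let $\phi(t)=1-e^{-5t}$. With the bases $P_1=V$ and $P_2=U$, and after eliminating $Z$, the problem solved in [6, Section 3] is to minimize

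$$
F(X,Y)=\mu\|X\|_*+\mu\sum_{j=1}^n\phi(\|Ye_j\|)+\tfrac12\|D-DVX-YU^TD\|_F^2 \tag{7}
$$

over $X\in\mathbb R^{n\times m_2}$ and $Y\in\mathbb R^{m_1\times n}$. Theorem 3(ii) gives a global minimizer. Since $r_1$ is linear here, we can also describe the local minimizers.

Call $(X,Y)$ *diagonal* if $X=\operatorname{diag}(x)V^T$ and $Y=U\operatorname{diag}(y)$, and put

$$
f_i(x,y)=\mu|x|+\mu\phi(|y|)+\tfrac12d_i^2(1-x-y)^2 .
$$

**Proposition 4.**

*(i) The local minimizers of (7) are exactly the diagonal pairs in which each $(x_i,y_i)$ is a local minimizer of $f_i$.*

*(ii) The pair with $x_i=(1-\mu/d_i^2)_+$ and $y_i=0$ for all $i$ is a local minimizer.*

*(iii) Every global minimizer has $x_i=0$ whenever $d_i^2>\frac12e^5\mu\approx74.2\,\mu$.*

*(iv) All iterates of iADMM started from zero are diagonal, for any choice of its parameters.*

The point in (ii) is the usual clustering solution of [4, 10]. By (iii), it is a non-global local minimizer as soon as $d_1^2>\frac12e^5\mu$. A global minimizer removes those dominant directions from $X$, although $X$ is the matrix used for clustering. By (iv), iADMM runs $n$ independent scalar recursions on this problem.

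Proposition 4 relies on our choice of bases, which [6] does not specify. For any choice, however, the point $(X,Y,Z)=(0,P_2,0)$ is feasible and has value less than $\mu n$. For the Umist data of [6], we have $\mu=1$ and $n\le564$, while the smallest reported objective value is $1.694\times10^8$. The clustering errors reported for those data therefore describe iterates far from the optimal value. This does not affect the comparison of speeds made in [6].

## 4 Conclusion

One SVD solves noisy nonconvex latent low-rank representation for a large class of penalties and losses. For Schatten penalties with a common exponent $q$, it does so exactly when the exponent of the loss is at least $q/2$. Two questions remain open.

(i) What happens for two different exponents $q_1,q_2\le1$? Beyond Theorem 3(i), our arguments give no positive result. The example in Appendix B.4, with off-diagonal entries $\varepsilon^{1/q_1}$ and $\varepsilon^{1/q_2}$, shows that $1/p\le1/q_1+1/q_2$ is necessary. We do not know whether it is sufficient.

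(ii) For Weyl penalties and Gaussian noise, is every local minimizer of (1) diagonal in some pair of singular bases of $D$?

# APPENDIX

## A Preliminaries of matrix analysis

We use Cauchy interlacing and the fact that multiplication by a contraction increases no singular value. We also use the following results, all of which are in [3].

**(F1) Rotfel'd** [3, Section IV.2]. For every penalty $g$, we have $g[A+B]\le g[A]+g[B]$.

**(F2) Fan and Hoffman** [3, Section III.5]. For every square $A$, we have $\lambda_i(\operatorname{sym}A)\le\sigma_i(A)$.

**(F3) Lidskii** [3, Section III.4]. For symmetric $A,B$ and convex $h:\mathbb R\to\mathbb R$,

$$
\sum_ih(\lambda_i(A)-\lambda_i(B))\le\sum_ih(\lambda_i(A-B)).
$$

**(F4) Weyl; Gel'fand and Naimark** [3, Sections II.3 and III.4]. Let $M$ be square. Let $x_i$ be either the moduli of its eigenvalues, or the ratios $\sigma_i(AM)/\sigma_i(A)$ for an invertible $A$. Then any product of $k$ of the $x_i$ is at most $\sigma_1(M)\cdots\sigma_k(M)$. Consequently $\sum_i\rho(x_i)\le\rho[M]$ for every Weyl penalty $\rho$.

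**(F5) Löwner and Heinz; Davis** [3, Sections V.1 and V.2]. Let $0\le\gamma\le1$ and $0\prec A\preceq B$. Then $A^\gamma\preceq B^\gamma$. If $Q^TQ=I$, then also $Q^TA^\gamma Q\preceq(Q^TAQ)^\gamma$.

## B Proofs

### B.1 Proof of Proposition 1

Since $\operatorname{sym}(Y\Sigma)=\operatorname{sym}(\Sigma Y^T)$, the symmetric part of (4) is

$$
\Sigma=\operatorname{sym}(\Sigma M)+\operatorname{sym}Z. \tag{8}
$$

The first claim follows from $\operatorname{sym}Z\preceq B$. The second follows from (F1) and $r\le r_1,r_2$. The third follows from (F2). ∎

### B.2 Proof of Proposition 2

Only finitely many values of $g$ occur in (5). At these points $g$ agrees with a piecewise linear interpolant that is a nonnegative combination of the functions $\min\{\cdot,\tau\}$, $\tau>0$. As in [1], it is therefore enough to treat $g=\min\{\cdot,\tau\}$.

*Step 1: removing the large singular values.* Put $G=\Sigma^\alpha M$. Let $k$ be the number of singular values of $G$ above $\tau$, and $l$ the number of eigenvalues of $B^\alpha$ above $\tau$. If $k+l\ge n$, the right side of (5) is at least $n\tau$ and we are done.

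Otherwise, choose $Q\in\mathbb R^{n\times(n-k-l)}$ with orthonormal columns that are orthogonal to the first $k$ right singular vectors of $G$ and to the first $l$ eigenvectors of $B$. Removing these leading components from $G$ and $B$ does not change $GQ$ or $Q^TBQ$. Together with interlacing, this gives

$$
\|GQ\|_*\le\sum_{i>k}\sigma_i(G),\qquad
\operatorname{tr}(Q^TBQ)^\alpha\le\sum_{i>l}\lambda_i(B)^\alpha,\qquad
\operatorname{tr}(Q^T\Sigma Q)^\alpha\ge\sum_{i>k+l}d_i^\alpha. \tag{9}
$$

*Step 2: a trace inequality.* For $s\in[0,1]$, put

$$
H_s=Q^T\big(s\Sigma+(1-s)B\big)Q .
$$

For $s>0$ we have $H_s\succeq sQ^T\Sigma Q\succ0$. Since $\alpha\ge\frac12$, the exponent $2-2\alpha$ lies in $[0,1]$. Hence (F5) gives

$$
s^{2-2\alpha}Q^T\Sigma^{2-2\alpha}Q\preceq(sQ^T\Sigma Q)^{2-2\alpha}\preceq H_s^{2-2\alpha}.
$$

It follows that $C_s:=s^{1-\alpha}H_s^{\alpha-1}Q^T\Sigma^{1-\alpha}$ satisfies $C_sC_s^T\preceq I$.

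Using $H_s^{\alpha-1}\succ0$ and $\Sigma-B\preceq\operatorname{sym}(\Sigma M)$, we obtain

$$
\begin{aligned}
\frac{d}{ds}\operatorname{tr}H_s^\alpha
&=\alpha\operatorname{tr}\big(H_s^{\alpha-1}Q^T(\Sigma-B)Q\big)\\
&\le\alpha\operatorname{tr}\big(H_s^{\alpha-1}Q^T\Sigma MQ\big)\\
&=\alpha s^{\alpha-1}\operatorname{tr}(C_sGQ)\ \le\ \alpha s^{\alpha-1}\|GQ\|_* .
\end{aligned}
$$

The function $\operatorname{tr}H_s^\alpha$ is continuous at $s=0$, and $\int_0^1\alpha s^{\alpha-1}ds=1$. Integration yields

$$
\operatorname{tr}(Q^T\Sigma Q)^\alpha\le\|GQ\|_*+\operatorname{tr}(Q^TBQ)^\alpha. \tag{10}
$$

*Step 3.* Combining (9) and (10),

$$
\begin{aligned}
g[\Sigma^\alpha]&\le(k+l)\tau+\sum_{i>k+l}d_i^\alpha\\
&\le\Big(k\tau+\sum_{i>k}\sigma_i(G)\Big)+\Big(l\tau+\sum_{i>l}\lambda_i(B)^\alpha\Big)=g[G]+g[B^\alpha].\qquad∎
\end{aligned}
$$

### B.3 Proof of Theorem 1

Suppose (4) holds. Let $M=X+Y^T$ and $x_i=\sigma_i(\Sigma M)/d_i$. The function $h(s)=r_3(s_+)$ is convex and nondecreasing on $\mathbb R$. Applying (F2), then (F3) with (8), and then (F2) again, we get

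$$
\sum_ih\big(d_i(1-x_i)\big)\le\sum_ih\big(d_i-\lambda_i(\operatorname{sym}(\Sigma M))\big)\le\sum_ih\big(\lambda_i(\operatorname{sym}Z)\big)\le r_3[Z].
$$

By (F4) and Proposition 1, $\sum_ir(x_i)\le r[M]\le r_1[X]+r_2[Y]$. The objective is therefore at least

$$
\sum_i\Big(r(x_i)+r_3\big(d_i(1-x_i)_+\big)\Big)\ge\Psi(D).\qquad∎
$$

### B.4 Proof of Theorem 2

The function $r(t)+d^p(1-t)^p$ is concave on $[0,1]$, so its minimum is at an endpoint. This gives $\psi(d)=\min\{r(1),d^p\}$. Dividing $D$ and $Z$ by $r(1)^{1/p}$, and the objective by $r(1)$, we may assume $r(1)=1$.

**(i)** Put $\alpha=\max\{p,\frac12\}$ and $\gamma=p/\alpha=\min\{1,2p\}$. Then

$$
r(x)\ge x^\gamma\qquad(0\le x\le1). \tag{11}
$$

This is the hypothesis when $p<\frac12$, and it follows from concavity when $p\ge\frac12$.

Let $c\ge0$ be the left derivative of the convex function $s\mapsto r(e^s)$ at $0$. Then (11) gives $c\le\gamma$, and convexity gives

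$$
r(x)\ge1+c\log x\qquad(x>0). \tag{12}
$$

Define $g(s)=s^\gamma$ for $0\le s\le1$ and $g(s)=1+c\log s$ for $s\ge1$. Since $0\le c\le\gamma\le1$, this is a penalty, and $g(s)\le s^\gamma$ for all $s$. By (11) and (12), we also have $g\le r$.

We claim that

$$
r(x)+g(a)-g(ax)\ge\min\{1,a^\gamma\}\qquad(a>0,\ x\ge0). \tag{13}
$$

If $a\le1$ or $x=0$, this follows from $g(ax)\le g(x)\le r(x)$. If $a>1$ and $x>0$, the claim reads

$$
g(ax)-c\log a\le r(x).
$$

When $ax\ge1$, this is (12). When $ax<1$, put $u=\log a\in[0,-\log x]$. The left side is then $x^\gamma e^{\gamma u}-cu$, which is convex in $u$. Its values at the two endpoints are $x^\gamma$ and $1+c\log x$, and both are at most $r(x)$. This proves (13).

Now suppose (4) holds. Take $M$ and $B$ from Proposition 1, and put $x_i=\sigma_i(\Sigma^\alpha M)/d_i^\alpha$. Since $g(z^\alpha)\le z^p$, Propositions 1 and 2 give

$$
\|Z\|_p^p\ \ge\ g[B^\alpha]\ \ge\ \sum_i\big(g(d_i^\alpha)-g(d_i^\alpha x_i)\big).
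$$

By Proposition 1 and (F4), $r_1[X]+r_2[Y]\ge\sum_ir(x_i)$. Adding these bounds and using (13) with $a=d_i^\alpha$, we find that the objective is at least $\sum_i\min\{1,d_i^p\}=\Psi(D)$.

**(ii)** Since $r(t)\ge t$ on $[0,1]$, the hypothesis forces $p<\frac12$. For $0<\varepsilon<1$, take

$$
D=\begin{pmatrix}1&0\\0&\varepsilon^2\end{pmatrix},\quad
X=\begin{pmatrix}0&-\varepsilon\\0&0\end{pmatrix},\quad
Y=X^T,\quad
Z=\begin{pmatrix}1&\varepsilon\\\varepsilon&\varepsilon^2\end{pmatrix}.
$$

This point is feasible, and $Z$ has rank one with singular value $1+\varepsilon^2$. The objective is

$$
r_1(\varepsilon)+r_2(\varepsilon)+(1+\varepsilon^2)^p=1+o(\varepsilon^{2p}).
$$

For small $\varepsilon$, this is less than $\Psi(D)=1+\varepsilon^{2p}$. ∎

### B.5 Proof of Corollary 1

For $p\ge1$, use Theorem 1. Let $p<1$. If $p\ge q/2$, then $t^q\ge t^{2p}$ on $[0,1]$ and Theorem 2(i) applies. If $p<q/2$, then $t^q=o(t^{2p})$ and Theorem 2(ii) applies. For the logarithm, Theorem 2(i) applies when $p\ge\frac12$, and $\log(1+at)=o(t^{2p})$ when $p<\frac12$.

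Suppose $\mu_1<\mu_2$. Replacing $\mu_2$ by $\mu_1$ changes neither $r$ nor $\Psi$. Hence the original objective is at least $\Psi(D)+(\mu_2-\mu_1)\rho[Y]$, and a global minimizer has $Y=0$. The case $\mu_2<\mu_1$ is symmetric. ∎

### B.6 Proof of Proposition 3

Define

$$
w_0=\inf_{0<t\le1}\frac{r(t)}{t-t^2/2}\in[r(1),2r(1)].
$$

For $w\le w_0$ we have $\chi(w)=w/2$. For $w>w_0$, every minimizer in the definition of $\chi(w)$ is positive.

*Step 1: the function $v\mapsto\chi(1/v)$ is concave on $(0,1/w_0]$.* Fix $v_0\in(0,1/w_0)$. Let $t_0\in(0,1]$ be a minimizer for $w=1/v_0$, and put $\kappa=(1-t_0)/v_0$.

Since $r$ is nondecreasing, $t_0$ is also a minimizer over all $t>0$. Thus $r'_-(t_0)\le\kappa\le r'_+(t_0)$, and concavity gives $r'(t_0)=\kappa$.

For $t\le t_0$, concavity gives $r(t)\ge\kappa t$. For $t_0\le t\le1$, the optimality of $t_0$ and $1/v_0\ge\kappa$ give

$$
r(t)\ge r(t_0)+\tfrac\kappa2\big((1-t_0)^2-(1-t)^2\big)\ge\kappa(t-t^2/2).
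$$

Hence $\kappa\le w_0$. For any $v\in(0,1/w_0]$ we may therefore use $t=1-\kappa v\in[0,1]$ in the definition of $\chi$. Since $r(t)\le r(t_0)+\kappa(t-t_0)$, we get

$$
\chi(1/v)\le r(t_0)-\kappa^2(v-v_0)+\tfrac12\kappa^2v=\chi(1/v_0)-\tfrac12\kappa^2(v-v_0).
$$

The function is continuous and has a supporting line from above at every interior point. It is therefore concave.

*Step 2: the case $w_j\ge w_0$ for all $j$.* Choose an orthonormal basis $q_1,\dots,q_n$ of $\mathbb C^n$ in which $\Sigma X\Sigma^{-1}$ is triangular. With $W=\operatorname{diag}(w_1,\dots,w_n)$, put

$$
\xi_i=q_i^*\Sigma X\Sigma^{-1}q_i,\qquad\eta_i=q_i^*Yq_i,\qquad v_i=q_i^*W^{-1}q_i .
$$

The $\xi_i$ are the eigenvalues of $X$, so $\sum_ir_1(|\xi_i|)\le r_1[X]$ by (F4). Also $\sum_i|\eta_i|\le\|Y\|_*$. Since $q_i^*Eq_i=1-\xi_i-\eta_i$, the Cauchy–Schwarz inequality gives

$$
\sum_i\frac{|1-\xi_i-\eta_i|^2}{v_i}\le\sum_i\|W^{1/2}E^Tq_i\|^2=\sum_jw_j\|Ee_j\|^2 .
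$$

By (3) for the Gaussian loss, the left side of (6) is at least $\sum_i\chi(1/v_i)$.

Now $v_i=\sum_j|q_i^*e_j|^2/w_j$, and the matrix $(|q_i^*e_j|^2)$ is doubly stochastic. Step 1 and Jensen's inequality give $\sum_i\chi(1/v_i)\ge\sum_j\chi(w_j)$.

*Step 3: general weights.* Let $J=\{j:w_j<w_0\}$. For each $j\in J$ with $\|Ee_j\|>1$, set column $j$ of both $X$ and $Y$ to zero. This increases no singular value. Because $\Sigma$ is diagonal, it replaces $Ee_j$ by $e_j$ and leaves the other columns of $E$ unchanged. The left side of (6) does not increase, so we may assume $\|Ee_j\|\le1$ for all $j\in J$.

For $j\in J$ we then have

$$
\tfrac12w_j\|Ee_j\|^2\ge\tfrac12w_0\|Ee_j\|^2-\tfrac12(w_0-w_j),\qquad\chi(w_j)=\chi(w_0)-\tfrac12(w_0-w_j).
$$

Inequality (6) now follows from Step 2, applied with the weights $\max\{w_j,w_0\}$. When $\mu=\infty$, the same proof applies with $\eta_i=0$. ∎

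### B.7 Proof of Theorem 3

Suppose (4) holds, and put $N=I-\Sigma X\Sigma^{-1}$. Then $Z=(N-Y)\Sigma$.

**(i)** Apply Proposition 3 with $w_j=d_j^2$.

**(ii)** Put $\nu_j=\|Ne_j\|$ and

$$
h_j(\nu)=\min_{0\le y\le1}\Big\{r_2(y\nu)+\tfrac12d_j^2\nu^2(1-y)^2\Big\}.
$$

Since $\|Ze_j\|\ge d_j(\nu_j-\|Ye_j\|)_+$, the objective is at least $r_1[X]+\sum_jh_j(\nu_j)$.

We use a half-quadratic majorization, as in [5]. The function $u\mapsto h_j(\sqrt u)$ is a minimum of concave nondecreasing functions, so it is concave and nondecreasing. It lies between $0$ and $d_j^2u/2$. It therefore has a finite supergradient $w_j/2\ge0$ at $u=\nu_j^2$, also when $\nu_j=0$. Thus

$$
h_j(\nu)\le h_j(\nu_j)+\tfrac12w_j(\nu^2-\nu_j^2)\qquad(\nu\ge0). \tag{14}
$$

Proposition 3 with $\mu=\infty$ provides numbers $x_j\in[0,1]$ such that

$$
r_1[X]+\tfrac12\sum_jw_j\nu_j^2\ge\sum_j\Big(r_1(x_j)+\tfrac12w_j(1-x_j)^2\Big).
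$$

Combining this with (14) at $\nu=1-x_j$, we obtain

$$
r_1[X]+\sum_jh_j(\nu_j)\ge\sum_j\big(r_1(x_j)+h_j(1-x_j)\big)\ge\sum_j\psi(d_j).
$$

The last inequality is (3), applied to the pairs $(x_j,\,y(1-x_j))$. ∎

### B.8 Proof of Proposition 4

Complete $U$ and $V$ to orthogonal matrices and work in these bases. Diagonal pairs become pairs of rectangular diagonal matrices. Entry $(i,j)$ of the residual is $d_i\delta_{ij}-d_iX_{ij}-d_jY_{ij}$, where quantities with indices out of range are zero.

**(i)** Multiply all off-diagonal entries of $X$ and $Y$ by $s\in[0,1)$. The nuclear norm does not increase, because it is convex and is at least $\sum_i|X_{ii}|$. No column norm of $Y$ increases. The diagonal of the residual is unchanged, and its other entries are multiplied by $s$.

If $Y$ is not diagonal, its penalty decreases strictly. If $Y$ is diagonal and $X$ is not, the residual norm decreases strictly. Letting $s\uparrow1$ shows that every local minimizer is diagonal. Taking $s=0$ shows that

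$$
F(X,Y)\ge\sum_if_i(X_{ii},Y_{ii}),
$$

with equality on diagonal pairs. The characterization follows.

**(ii)** For small $|y|$ we have $\phi(|y|)\ge|y|$, and hence

$$
f_i(x,y)\ge\mu|x+y|+\tfrac12d_i^2(1-x-y)^2 .
$$

The right side is minimized when $x+y=(1-\mu/d_i^2)_+$, and equality holds at the stated point. Now use (i).

**(iii)** If $x\ne0$ and $y\ne0$, then $f_i$ is locally strictly concave in the direction $(1,-1)$. So every minimizer has $xy=0$. If $d_i^2>\frac12e^5\mu$, then for all $x$,

$$
f_i(x,0)\ge\mu-\frac{\mu^2}{2d_i^2}>\mu(1-e^{-5})=f_i(0,1).
$$

A global minimizer therefore has $y_i\ne0$, and hence $x_i=0$.

**(iv)** The updates in [6, Section 3.1] are composed of linear combinations, multiplication by the two dictionaries and their transposes, singular value thresholding, and columnwise shrinkage. In our bases, each of these operations preserves diagonal matrices. The claim follows by induction from the zero initial point. ∎
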